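\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}

\title{Euclidean lengths and low-rank approximations in few passes:\\ optimal trade-offs between rounds and queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching algorithms ask many matrix-vector queries in one or two rounds, while Krylov methods ask fewer queries in many rounds. We determine, up to logarithmic factors, everything that can be achieved in between for two basic problems. Estimating the squared lengths and distances of $n$ points in the unit ball to accuracy $\epsilon$, from $r$ rounds of products with their Gram matrix, takes $\tilde\Theta(\min\{n,\ \epsilon^{-1}\sqrt{n/r}+n^{1/3}\epsilon^{-4/3}\})$ queries. A $(1+\epsilon)$-optimal rank-$k$ approximation in the Frobenius norm, from $r\geq2$ rounds, takes $\tilde\Theta(\min\{n,\ k/(\epsilon r^2)+k\epsilon^{-1/3}\})$ queries. In both problems, therefore, any algorithm with a near-optimal number of queries needs polynomially many passes over the matrix. The lower bounds hold for arbitrary randomized algorithms. They come from one structural theorem on the spectral density of a random unitary matrix conditioned on the queries. Unlike the known reduction to block Krylov methods, it accounts for rounds and queries together, and it holds in dimension nearly linear in the number of queries.
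\end{abstract}

\section{Introduction}
Let $n$ points be the rows of a matrix $X$. By the Johnson-Lindenstrauss (JL) lemma \cite{JL}, $O(\epsilon^{-2}\log n)$ products of $X$ with random vectors, all asked at once, determine their lengths and distances within a factor $1\pm\epsilon$. Sobczyk and Luisier \cite{SL} proposed to spend a few more passes in order to save products. Following Hutch++ \cite{Hutch}, they compute a low-rank approximation and sketch only the remainder. They also suggested that the problem is harder when only the Gram matrix $A=XX^\top$ can be applied, and they asked for lower bounds and for non-adaptive algorithms.

A general question lies behind these: \emph{how many products does an additional pass save?} We answer it for the Gram version of their problem and for low-rank approximation.

\begin{definition}[Rounds and queries]
An $(r,q)$-algorithm is a randomized algorithm that accesses $A\in\mathbb{R}^{n\times n}$ through at most $q$ exact products $Av$ or $A^\top v$, asked in at most $r$ rounds. The queries of a round, and their number, may depend arbitrarily on the answers from earlier rounds. All other computation is free.
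\end{definition}

\begin{definition}[The two problems]
In the \emph{length problem}, $A$ is positive semidefinite with $A_{ii}\leq1$, and all the squared lengths $A_{ii}$ and squared distances $(e_i-e_j)^\top A(e_i-e_j)$ must be estimated within $\pm\epsilon$. In the \emph{low-rank problem}, $A$ is arbitrary, and the output is a matrix $Q$ with $k$ orthonormal columns such that $\|A-AQQ^\top\|_F^2\leq(1+\epsilon)\|A-A_k\|_F^2$. The required success probability is $2/3$.
\end{definition}

\paragraph{Notation.}
$A_k$ is a best rank-$k$ approximation of $A$, and $\|A\|$ is the spectral norm. $P_V$ is the orthogonal projector on $\range(V)$. An isometry is a matrix with orthonormal columns. For a random matrix or scalar, $\|Y\|_{(p)}=(\E\|Y\|^p)^{1/p}$. Gaussian matrices have i.i.d.\ standard entries; they are real in the algorithms and complex in the lower bounds. $\T$ is the unit circle and $d\zeta$ is its uniform probability measure. The letters $c,C$ denote positive absolute constants that may change from line to line, while constants with subscripts are fixed. $\tilde\Theta$ hides powers of $\log(n/\epsilon)$.

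\paragraph{Why rounds?}
A round is a pass over a matrix held in slow memory, or a synchronization step on a parallel machine. Products within a round form one matrix-matrix multiplication and are much cheaper than sequential products. This is the main reason to prefer sketches to Krylov methods, and our bounds show what the preference costs.

\paragraph{Contributions.}
Table \ref{tab:summary} summarizes the results.
\begin{enumerate}
\item For the length problem we determine the query complexity for every $r$, up to logarithms. Algorithm \ref{alg:main} attains it. With a constant number of passes, as in Hutch++-type methods, $\Omega(\min\{n,\sqrt n/\epsilon\})$ queries are necessary. Further passes help only at the rate $r^{-1/2}$.
\item For the low-rank problem we do the same for every $r\geq2$. Here passes help at the rate $r^{-2}$. The upper bound follows by retuning a known algorithm, and the dependence of the lower bound on $r$ is new.
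\item Both lower bounds follow from Theorem \ref{thm:core}, which controls the conditional spectral density of a Haar unitary matrix. Its large eigenvalues govern the low-rank problem and its small eigenvalues govern the length problem. Informally, the $k$-th best direction found by any $(r,q)$-algorithm is no better than the output of a polynomial filter of degree $O(\min\{r,q/k\})$.
\end{enumerate}

\begin{algorithm}[htb]
\caption{Lengths and distances from a Gram matrix in $\rho$ rounds}
\label{alg:main}
\begin{algorithmic}[1]
\Require Positive semidefinite $A\in\mathbb{R}^{n\times n}$ with $A_{ii}\leq1$, integers $k,s,\rho$, and a bound $K$.
\Ensure $\tilde A$, in factored form, with $x^\top\tilde Ax\approx x^\top Ax$ for all $x=e_i$ and $x=e_i-e_j$.
\Statex \# Step 1: Deflate
\State Draw Gaussian $\Omega\in\mathbb{R}^{n\times2k}$ and $G\in\mathbb{R}^{n\times s}$. Compute $A\Omega$ and $AG$. \Comment{round $1$}
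\State Set $\hat A=A\Omega(\Omega^\top A\Omega)^\dagger(A\Omega)^\top$ and, implicitly, $\Delta=A-\hat A$.
\Statex \# Step 2: Sketch a rough square root and correct its bias
\State Compute $\Delta G,\Delta^2G,\dots,\Delta^\rho G$. \Comment{rounds $2,\dots,\rho$}
\State Form $\phi(\Delta)G$ and $\psi(\Delta)G$, with $\phi,\psi$ from Lemma \ref{lem:fejer}.
\State \Return $\tilde A=\hat A+\frac1s\phi(\Delta)GG^\top\phi(\Delta)+\frac1s\psi(\Delta)GG^\top$.
\end{algorithmic}
\end{algorithm}

\begin{table}[htb]
\centering
\caption{Optimal number of queries with $r$ rounds, up to logarithmic factors. Every entry is capped at $n$. The second row assumes $r\geq2$.}
\label{tab:summary}
\begin{tabular}{lccccc}
\toprule
 & $r=O(1)$ & $r\leq r_*$ & $r_*$ & $r\geq r_*$ & ref.\\
\midrule
Lengths and distances & $\sqrt n/\epsilon$ & $\sqrt{n/r}\,/\epsilon$ & $(n\epsilon^2)^{1/3}$ & $n^{1/3}\epsilon^{-4/3}$ & Thms.\ \ref{thm:upper} \& \ref{thm:lower}\\
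Low-rank approximation & $k/\epsilon$ & $k/(\epsilon r^2)$ & $\epsilon^{-1/3}$ & $k\epsilon^{-1/3}$ & Thm.\ \ref{thm:lra}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The stochastic diagonal estimator of \cite{BKS} is analyzed in \cite{Baston,DM,HIS}, and it is combined with deflation in \cite{Baston,Epperly}. For $\rho=1$, Algorithm \ref{alg:main} is an estimator of this kind, with Nystr\"om deflation as in \cite{PCK}. Estimating a diagonal by sketching a factor or a square root is also a known device \cite{FL,SL}.

For the low-rank problem, $O(k/\epsilon)$ queries suffice in two rounds \cite{Sarlos,Woodruff}. Building on \cite{MM}, Bakshi, Clarkson and Woodruff \cite{BCW} reduced this to $\tilde O(k\epsilon^{-1/3})$ with many rounds. Their balancing of deflation against polynomial degree also underlies Algorithm \ref{alg:main}. With unrestricted rounds, lower bounds were proved by Bakshi and Narayanan \cite{BN} for $k=1$, and by Zhang et al.\ \cite{Zhang} jointly in rank and accuracy. We do not claim the term $k\epsilon^{-1/3}$ as new.

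Most matrix-vector lower bounds use one of two methods. Hidden random matrix arguments \cite{BHSW,SEAR} count queries but not rounds; a Haar version appears in \cite{DEM}. The reduction of Chewi et al.\ \cite{Chewi} simulates $q$ queries by a block Krylov method of width $q$ and depth $q$. It thus grants about $q^2$ products, and it needs a dimension polynomially larger than $q$ \cite{DEM}. Either loss would destroy the exponents in Table \ref{tab:summary}. The closest results on rounds are those of Kacham and Woodruff \cite{KW}, who prove a nearly logarithmic round lower bound for spectral-norm approximation from general linear measurements, and those of \cite{Dogariu} on parallel sampling. We know of no earlier matching bounds for the intermediate range of either row of the table.

The kernel $S(\zeta)$ below is the classical Poisson kernel of a contraction \cite{NF}. The identity $\E U^j=(\E U)^j$ that produces it is familiar in random scattering theory \cite{MPS}. Our contribution is to control its spectrum under adaptive queries.

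\paragraph{Outline.}
Section \ref{sec:prelim} collects standard tools and Section \ref{sec:alg} analyzes Algorithm \ref{alg:main}. Section \ref{sec:core} proves the structural theorem, which Sections \ref{sec:lengths} and \ref{sec:lra} apply to the two problems. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Our hard instances are complex. A complex $d\times d$ matrix $M$ acts on $\mathbb{C}^d=\mathbb{R}^{2d}$ as a real matrix, its \emph{real form}. A product with the real form, or with its transpose, is one product with $M$ or $M^*$. The real form has the singular values of $M$, each twice. If $M\succeq0$, it is positive semidefinite and has the diagonal entries of $M$, each twice.

\subsection{Gaussian matrices and random isometries}
\begin{lemma}[Standard Gaussian bounds; see \cite{CD,HMT,Vershynin}]\label{lem:gauss}
Let $\Gamma$ be an $a\times b$ Gaussian matrix, $F$ a fixed matrix and $p\geq1$. Then $\|F\Gamma\|_{(p)}\leq C(\|F\|_F+\sqrt{b+p}\,\|F\|)$. If $a\geq C(b+p)$, then $\|\Gamma^\dagger\|_{(p)}\leq C/\sqrt a$, and $\frac a4I\preceq\Gamma^*\Gamma\preceq4aI$ with probability at least $1-2e^{-ca}$.
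\end{lemma}

\begin{lemma}\label{lem:iso}
Let $W$ be a uniformly random $D\times s$ isometry, $F$ a fixed matrix, and $P$ a fixed orthogonal projector of rank at most $m$. Put $\delta=\|PW\|$ and $\tau=\delta/\sqrt{1-\delta^2}$. If $D\geq C(m+s+p)$, then
\[
\|FW\|_{(p)}\leq C\,\frac{\|F\|_F+\sqrt{s+p}\,\|F\|}{\sqrt D},\qquad \|\tau\|_{(p)}\leq C\sqrt{\frac{m+s+p}{D}}.
\]
\end{lemma}
\begin{proof}
Write $W=\Gamma(\Gamma^*\Gamma)^{-1/2}$. Then $\|FW\|\leq\|F\Gamma\|\|\Gamma^\dagger\|$, and $\tau=\max_y\|P\Gamma y\|/\|(I-P)\Gamma y\|\leq\|P\Gamma\|\,\|((I-P)\Gamma)^\dagger\|$. Apply Cauchy-Schwarz and Lemma \ref{lem:gauss}.
\end{proof}

\begin{lemma}[Conditioning; cf.\ \cite{BM,DEM}]\label{lem:cond}
Consider a deterministic adaptive procedure, which may stop at any time.
\begin{enumerate}[(a)]
\item If it has observed $X^*V$ and $XZ$ for a Gaussian $X$, then, given the history, $X$ is a known matrix plus $(I-P_V)\tilde X(I-P_Z)$ with $\tilde X$ Gaussian.
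\item Suppose that it queries a Haar unitary $U$ and its adjoint. Let $T$ agree with $U$ on the span of the queries to $U$ and the answers from $U^*$, and vanish on the orthogonal complement. Then $T$ is known and, given the history, $U-T$ is a uniformly random isometry from $\ker T$ onto $\ker T^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by induction, because each new product reveals an orthogonal projection of the unknown Gaussian part. For (b), multiplying $U$ on the left by a unitary that fixes $\range(T)$ pointwise changes neither the Haar measure nor the history.
\end{proof}

\subsection{Basic inequalities}
\begin{lemma}[\cite{RX}; see also \cite{HNTW}]\label{lem:mart}
Let $E_t$ be matrix martingale differences, $p\geq2$, and $\|\cdot\|_{S_p}$ the Schatten norm. Then $(\E\|\sum_tE_t\|_{S_p}^p)^{2/p}\leq(p-1)\sum_t(\E\|E_t\|_{S_p}^p)^{2/p}$. In particular, for scalars or matrices of order at most $e^p$, we have $\|\sum_tE_t\|_{(p)}^2\leq e^2p\sum_t\|E_t\|_{(p)}^2$.
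\end{lemma}

\begin{lemma}\label{lem:fejer}
For $K>0$ and an integer $\rho\geq1$, there are polynomials $\phi,\psi$ of degree at most $\rho$ with $\phi(x)^2+\psi(x)=x$ and $0\leq\psi(x)\leq4\pi\sqrt{Kx}/\rho$ on $[0,K]$.
\end{lemma}
\begin{proof}
Let $h(\cos\theta)$ be the Fej\'er mean of order $\rho$ of $\operatorname{sign}(\cos\theta)$. Then $h$ is an odd polynomial of degree less than $\rho$, and $|h|\leq1$ on $[-1,1]$. The Fej\'er kernel is at most $\pi^2/(\rho\theta^2)$, so $1-h(t)\leq2\pi/(\rho t)$ for $t\in(0,1]$. Take $\phi(x)=\sqrt x\,h(\sqrt{x/K})$ and $\psi(x)=x(1-h(\sqrt{x/K})^2)$.
\end{proof}

The last lemma is a form of the Bernstein-Walsh inequality. For $\lambda\geq2$ and an integer $L\geq1$, set
\begin{equation}\label{eq:scales}
\lambda_j=2^{j-1}\lambda,\qquad K=2^L\lambda,\qquad x_j(\zeta)=\lambda_j\,\frac{3+\operatorname{Re}\zeta}{2}\in[\lambda_j,2\lambda_j]\qquad(1\leq j\leq L,\ \zeta\in\T).
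\end{equation}

\begin{lemma}\label{lem:bw}
For $1\leq l\leq L$ there is a probability measure $\omega_l$ on $\{l,\dots,L\}\times\T$, with density at most $3\sqrt{\lambda_l/\lambda_j}$ on $\{j\}\times\T$, such that every nonzero polynomial $f$ satisfies
\[
\log|f(1)|\leq\int\log|f(x_j(\zeta))|\,d\omega_l(j,\zeta)+3\sqrt{\lambda_l/K}\,\deg f.
\]
\end{lemma}
\begin{proof}
Let $a=\lambda_l\leq K/2$. For the complement of $[a,K]$, the harmonic measure seen from $1$ and the Green function with pole at infinity are \cite{ST}
\[
d\omega=\frac{\sqrt{(a-1)(K-1)}\;dx}{\pi(x-1)\sqrt{(x-a)(K-x)}},\qquad g(1)=2\operatorname{artanh}\sqrt{\frac{a-1}{K-1}}\leq3\sqrt{\frac aK}.
\]
The function $\log|f|-g\deg f$ is subharmonic there, including at infinity. Hence $\log|f(1)|\leq\int\log|f|\,d\omega+g(1)\deg f$. The variable $x_j(\zeta)$ has density $1/(\pi\sqrt{(x-\lambda_j)(2\lambda_j-x)})$. On $[\lambda_j,2\lambda_j]$ with $j\geq l$ we have $x-1\geq\lambda_j/2$, $x-a\geq x-\lambda_j$, and $K-x\geq(2\lambda_j-x)K/(2\lambda_j)$. The ratio of the two densities is therefore at most $2\sqrt{2a/\lambda_j}$. Take this ratio as the density of $\omega_l$.
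\end{proof}

\section{Analysis of Algorithm \ref{alg:main}}\label{sec:alg}
\begin{theorem}\label{thm:upper}
Let $n\geq2$, $\epsilon\leq1/80$ and $m=\epsilon^{-2}\log n$. For every $r\geq1$, the length problem can be solved with probability $1-1/n$ in $r$ rounds with
\[
O\Big(\min\Big\{n,\ \sqrt{nm/r}+n^{1/3}m^{2/3}\Big\}\Big)\quad\text{queries.}
\]
\end{theorem}
\begin{proof}
One round of $n$ queries reads $A$, so assume $m\leq n$. Let $\rho=\min\{r,\lfloor(n/m)^{1/3}\rfloor\}$ and $k=\lceil\sqrt{nm/\rho}\,\rceil\geq m$.

With $P$ the projector on $\range(A^{1/2}\Omega)$, we have $\Delta=A^{1/2}(I-P)A^{1/2}$, so $0\preceq\Delta\preceq A$. By \cite[Corollary 10.9]{HMT}, $\|(I-P)A^{1/2}\|\leq C\|A^{1/2}\|_F/\sqrt k$ with probability at least $1-6e^{-k}$. Since $\tr A\leq n$, this gives $\|\Delta\|\leq K:=Cn/k$. Condition on such an $\Omega$.

Let $x=e_i$ or $x=e_i-e_j$, so that $x^\top\Delta x\leq4$. Then $x^\top(\tilde A-\hat A)x$ is the average over the columns $g$ of $G$ of
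\[
(g^\top\phi(\Delta)x)^2+(g^\top\psi(\Delta)x)(g^\top x),
\]
which has mean $x^\top\Delta x$. Lemma \ref{lem:fejer} gives $\|\phi(\Delta)x\|\leq2$ and $\|\psi(\Delta)x\|\leq8\pi\sqrt K/\rho$. Each term thus has sub-exponential norm $O(1+\sqrt K/\rho)$. By Bernstein's inequality and a union bound, $s=\lceil Cm(1+K/\rho^2)\rceil$ makes all errors at most $\epsilon$ with probability $1-1/(2n)$. The number of queries is $2k+\rho s=O(\sqrt{nm/\rho}+m\rho)=O(\sqrt{nm/\rho})$.
\end{proof}

\paragraph{Discussion.}
Relative error for the lengths follows by rescaling. Suppose that $A_{ii}\in[2^{-b},1]$, and keep upper bounds $u_i$, initially $1$. Run the algorithm on $(A_{ij}/\sqrt{u_iu_j})$ with accuracy $1/80$, and halve $u_i$ whenever its estimate is at most $3/8$. After $b$ such phases, $u_i/4\leq A_{ii}\leq u_i$. A last phase with accuracy $\epsilon/4$ then gives relative error $\epsilon$. The rounds and queries grow by a factor $O(b)$, with $\log(nb)$ in place of $\log n$ for the union bound.

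\section{What $r$ rounds reveal about a random unitary matrix}\label{sec:core}
Let $U$ be a $d\times d$ Haar unitary matrix. A \emph{strategy} is a deterministic adaptive procedure that asks at most $q$ queries in at most $r$ batches, where each batch goes entirely to $U$ or entirely to $U^*$. Throughout, $d\geq C_1q$ for a large absolute constant $C_1$.

\subsection{The conditional spectral density}
Let $\F$ be the history at some time, and let $T$ be as in Lemma \ref{lem:cond}(b). The projectors on $\ker T$ and $\ker T^*$ are $\Pi=I-T^*T$ and $\Pi_*=I-TT^*$. Both have rank $D\geq d-q$. For $\zeta\in\T$ define
\begin{equation}\label{eq:S}
R=(I-\bar\zeta T)^{-1},\qquad S=S(\zeta)=R+R^*-I=R^*\Pi R=R\,\Pi_*R^*.
\end{equation}
The last two identities follow by multiplying out the inverses.

Replacing $(U,T,\zeta)$ by $(U^*,T^*,\bar\zeta)$ leaves $S$ unchanged, so it suffices to describe batches that go to $U$. We may replace such a batch by an orthonormal basis $J$ of its projection on $\ker T$. The answer $B=UJ$ is a uniformly random isometry into $\ker T^*$, and $T$ becomes $T'=T+BJ^*$. Primes denote values after the batch.

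\begin{lemma}\label{lem:density}
Almost surely $T$ has spectral radius less than $1$, and for every bounded measurable $f$,
\begin{equation}\label{eq:density}
\E[f(U)\mid\F]=\int_\T f(\zeta)S(\zeta)\,d\zeta.
\end{equation}
Fix $\zeta$ and condition on the history before a batch. Then $W=\bar\zeta\,\Pi RB$ is a uniformly random isometry into $\ker T$. With $\Xi=(I-J^*W)^{-1}$, we have
\begin{equation}\label{eq:update}
R'-R=\bar\zeta RB\,\Xi\,J^*R,\qquad \E[B\,\Xi]=0,\qquad \|\Xi\|_{(2\log d)}\leq C.
\end{equation}
\end{lemma}
\begin{proof}
For $b\in\ker T^*$ we have $R^*b=b$, so $\|\Pi Rb\|^2=b^*(R+R^*-I)b=\|b\|^2$. Thus $\bar\zeta\,\Pi R$ maps $\ker T^*$ isometrically onto $\ker T$, which gives the law of $W$.

For a single query, $\det(I-\bar\zeta T')=(1-J^*W)\det(I-\bar\zeta T)$. This vanishes for some $\zeta\in\T$ only if $B$ lies on the smooth curve $\zeta\mapsto\zeta\,\Pi_*R^*J$, which is a null event. By induction, the contraction $T$ has no eigenvalue on $\T$.

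Given $\F$, the matrices $T+z(U-T)$ with $z\in\T$ all have the same law. Averaging over $z$ gives $\E[U^j\mid\F]=T^j=\int\zeta^jS(\zeta)\,d\zeta$ for $j\geq0$, and taking adjoints covers $j<0$. Measures on $\T$ are determined by their Fourier coefficients, so (\ref{eq:density}) follows.

The first identity in (\ref{eq:update}) is the Woodbury formula. With $\delta=\|J^*W\|$ we have $\|\Xi\|\leq(1-\delta)^{-1}\leq2(1+\tau^2)$, so Lemma \ref{lem:iso} gives the moment bound. Finally, $B$ and $zB$ have the same law, and $zB(I-zJ^*W)^{-1}$ averages to zero over $z\in\T$.
\end{proof}

By (\ref{eq:S}), $\|RB\|$ and $\|J^*R\|$ are at most $\|S\|^{1/2}$. Hence $\|S'\|\leq(1+2\|\Xi\|)\|S\|$. For fixed $\zeta$, the matrices $S$ therefore form a martingale that starts at $I$ and has finite moments of order $2\log d$.

\subsection{Bounds on its spectrum}
Let $\chi(x)=x-1-\log x\geq0$, and let $M_+$ denote the positive part of a Hermitian matrix $M$.

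\begin{theorem}\label{thm:core}
Let $S=S(\zeta)$ be the final density of any strategy, at a fixed $\zeta\in\T$. Let $G$ be a fixed isometry with at most $q$ columns, and put $H=G^*SG$. Then
\begin{enumerate}[(i)]
\item $\E\tr(S-I)_+\leq2q$;
\item $\E\|S\|\leq Cr$, provided that $d\geq C_1q\log^2d$;
\item $\E\tr\chi(H)\leq Cq^2/d$;
\item $\E\log^+\|H^{-1}\|\leq Cr\sqrt{q/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S_t$ be the density after batch $t$. Let $P_t$ project on the span of all queries and answers before batch $t$, together with the queries of batch $t$. Its rank is at most $2q$. Before batch $t$ we have $T=P_tTP_t$. Hence $R$, $\Pi_*$ and $S_{t-1}$ commute with $P_t$ and act as the identity on $\ker P_t$. In particular,
\begin{equation}\label{eq:trace}
\tr(P_tS_{t-1})=\rank P_t+\tr(S_{t-1}-I).
\end{equation}

\emph{(i)} Append an empty batch $t$. Then $S-I\preceq P_tSP_t$, and by (\ref{eq:trace}) the latter matrix has expected trace at most $2q$.

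\emph{(ii)} We may assume $r\leq q$. Split the batches so that each has at most $s=\lceil q/r\rceil$ queries. This leaves at most $2r$ batches. Let $p=\log d$. By (\ref{eq:update}), $S_t-S_{t-1}=(E_t+F_t)+(E_t+F_t)^*$, where
\[
E_t=\bar\zeta\,R\,\Pi_*P_tB\,\Xi\,J^*R,\qquad F_t=\bar\zeta\,(I-P_t)B\,\Xi\,J^*R.
\]
The $E_t$ are martingale differences of rank at most $s$. The $F_t$ have trace zero, because $J^*R(I-P_t)=0$. They also have mutually orthogonal ranges, because $\range(F_t)\subseteq\range(P_{t+1}-P_t)$. Define the finite numbers
\[
\Lambda=\max_t\|S_t\|_{(p)},\qquad M=\sqrt{pr}\,\max_t\|E_t\|_{(p)},\qquad\Theta=\max_t\|\tr(P_tS_{t-1})\|_{(p)}.
\]
Every partial sum satisfies $\|\sum F_t\|^2\leq\sum\|F_t\|^2$, and $\|F_t\|_{(p)}\leq C\sqrt\Lambda$. Together with Lemma \ref{lem:mart}, this gives $\Lambda\leq1+C\sqrt{r\Lambda}+CM$, that is,
\[
\Lambda\leq C(r+M).
\]
Since $|\tr E_t|\leq s\|E_t\|$, equation (\ref{eq:trace}) and the scalar case of Lemma \ref{lem:mart} give
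\[
\Theta\leq2q+CsM\leq Cs(r+M).
\]
Next, $\|R\,\Pi_*P_t\|_F^2=\tr(P_tS_{t-1})$ and $\|R\,\Pi_*P_t\|^2\leq\|S_{t-1}\|$. Apply Lemma \ref{lem:iso} to $B$ with exponent $2p$, conditionally on the past. Cauchy-Schwarz and (\ref{eq:update}) then yield
\[
\|E_t\|_{(p)}^2\leq\frac{C\Lambda\,(\Theta+(s+p)\Lambda)}{d}\leq\frac{C(s+p)(r+M)^2}{d}.
\]
Because $pr(s+p)\leq2qp^2\leq2d/C_1$, we obtain $M^2\leq(C/C_1)(r+M)^2$. For large $C_1$ this forces $M\leq r$, and so $\Lambda\leq Cr$.

For the remaining parts, put $\Phi=\Pi RG$, so that $H=\Phi^*\Phi$. We have $\Pi'=\Pi-JJ^*$ and $J^*(I+W\Xi J^*)=\Xi J^*$. Hence (\ref{eq:update}) gives
\[
\Phi'=\mathcal L\Phi,\qquad\text{where }\ \mathcal L=I+(W-J)\,\Xi J^*.
\]

\emph{(iv)} Let $P$ project on $\range(J)+\range(\Phi)$, and let $\delta,\tau$ be as in Lemma \ref{lem:iso}. For a unit vector $x\in\range(\Phi)$, put $y=\Xi J^*x$ and $z=x-Jy\in\range(P)$. Then $\mathcal Lx=z+Wy$ and $J^*z=-J^*Wy$. Therefore
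\[
1=\|z+Jy\|^2\leq(1+2\delta)(\|z\|^2+\|y\|^2),\qquad\|\mathcal Lx\|^2\geq(1-\delta)(\|z\|^2+\|y\|^2).
\]
Since $\frac{1+2\delta}{1-\delta}\leq(\frac{1+\delta}{1-\delta})^2=e^{4\operatorname{arsinh}\tau}$, it follows that $H'\succeq e^{-4\tau}H$. Now use $\E\tau\leq C\sqrt{q/d}$ and sum over the batches.

\emph{(iii)} Reveal one query at a time, so that $J=a$ and $W=w$ are vectors. The map $\mathcal L$ fixes $a^\perp$ and sends $a$ to $u=(w-aa^*w)/(1-a^*w)$. Let $m\leq q$ be the number of columns of $G$. Choose an orthonormal basis of $\range(\Phi)$ with $m-1$ vectors in $a^\perp$ and a last vector $f+\alpha a$, where $f\perp a$ and $0\leq\alpha\leq1$. Let $P$ project on the orthogonal complement, inside $\ker T$, of $a$ and the first $m-1$ vectors. Then $\rank P=D-m$, $Pf=f$, and
\[
\det H'/\det H=\|f+\alpha Pu\|^2.
\]
Given its length, $Pu$ has a uniformly random direction. Average over the sign of $Pu$, and let $\theta_1$ be a coordinate of a uniform unit vector in $\mathbb{C}^{D-m}$. This gives
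\[
\E\log\|f+\alpha Pu\|^2\geq\E\log\big(1-\alpha^2+\alpha^2\|Pu\|^2\big)+\tfrac12\E\log(1-|\theta_1|^2)\geq\alpha^2\,\E\log\|Pu\|^2-\frac1{2(D-m-1)}.
\]
Moreover, $\E\log|1-a^*w|=0$ by phase invariance, and $\E\log\|Pw\|^2=-\sum_{j=D-m}^{D-1}1/j$. Each query thus lowers $\E\log\det H$ by at most $Cq/d$. Since $\E H=I$, we conclude that $\E\tr\chi(H)=-\E\log\det H\leq Cq^2/d$.
\end{proof}

\paragraph{Discussion.}
By (\ref{eq:density}), a unit vector $v$ computed from the answers has conditional spectral density $v^*S(\zeta)v$. Part (ii) therefore says that, after $r$ rounds, no computed vector is concentrated on a given arc much shorter than $1/r$. A single Krylov sequence already reaches this resolution with $r$ queries. Asking $cd/\log^2d$ queries in the same rounds does not improve it.

\section{Euclidean lengths and distances}\label{sec:lengths}
\begin{theorem}\label{thm:lower}
Let $\epsilon\leq1/80$. Every $(r,q)$-algorithm for the length problem has
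\[
q=\Omega\left(\min\left\{n,\ \frac{\sqrt{n/r}}{\epsilon\log^2(2r)}+n^{1/3}\epsilon^{-4/3}\right\}\right).
\]
This holds even if all $A_{ii}$ lie in $[1/40,1]$, only the lengths are required, and each estimate separately needs to be correct with probability $2/3$.
\end{theorem}

On such inputs additive and relative errors differ by a constant factor, so the bound also holds for relative error. Adding the origin as a point shows that it holds for the distances alone.

By passing to real forms, and padding by one diagonal entry in odd dimension, we may work with complex Hermitian $n\times n$ matrices, with $n$ large. We may also assume that the algorithm asks exactly $q$ orthonormal queries $V=[V_1,\dots,V_r]$, where $V_t$ is asked in round $t$.

\subsection{A hidden eigenspace}
With the notation (\ref{eq:scales}), let $w_j=\min\{j,L+1-j\}^{-2}$ and $d_j=\lceil nw_j/\lambda_j\rceil$. Take independent Haar unitaries $U_j$ of order $d_j$ and an independent Gaussian matrix $X$ with $n$ rows. Define
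\[
\Sigma=I_n\oplus x_1(U_1)\oplus\dots\oplus x_L(U_L),\qquad A=\tfrac1nX\Sigma X^*,
\]
where $x_j(U_j)=\lambda_j(6I+U_j+U_j^*)/4$. We assume $qK\leq c_0n$ for a small constant $c_0$. Since $\sum_jw_j\leq\pi^2/3$, we have
\begin{equation}\label{eq:sizes}
n\leq\tr\Sigma\leq8n,\qquad\|\Sigma\|\leq K,\qquad d_j\geq\frac nK\cdot\frac{2^{L+1-j}}{(L+1-j)^2}\geq\frac q{2c_0}.
\end{equation}

Let $Y=X^*V$ and $Z=\Sigma Y$, so that the answers are $XZ/n$. Let $\mathcal O$ be the leading $n\times n$ block of $P_Z$. The block $I_n$ of $\Sigma$ carries a constant fraction of each squared length, and $\tr\mathcal O$ measures how much of this block the answers reach.

\begin{lemma}\label{lem:overlap}
Suppose that either (a) $\lambda=2$, or (b) $r\leq2^{L/2}$ and $qKL^4\leq n$. Then, for every deterministic $(r,q)$-algorithm, $\tr\mathcal O\leq C_2\,q/\sqrt{\lambda K}$ with probability at least $0.99$.
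\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial description of the queries.} In round $t$, reveal first $X^*V_t$ and then $X\Sigma X^*V_t$. Let $P$ project on the columns of $Z$ from earlier rounds. The part $PX^*V_t$ is already known. By Lemma \ref{lem:cond}(a), the rest is $I-P$ times a Gaussian matrix independent of $\Sigma$ and of the past. We can therefore simulate the whole process, with the same law, as follows. Draw a Gaussian matrix $G$ with $q$ columns in advance, and use its next columns in each round for this purpose. Draw further Gaussian matrices in advance for the unknown parts of $XZ$.

In the simulation, each column of $Y-G$ lies in the span of the columns of $Z$ from earlier rounds. Hence
\[
Y=G+\Sigma YN,\qquad N^r=0,\qquad Y=\sum_{t\geq0}\Sigma^tGN^t,
\]
for a $q\times q$ matrix $N$ determined by the run. Let $Y_j,G_j$ be the row blocks that correspond to the blocks of $\Sigma$, with $j=0$ for $I_n$. Then $Y_0=G_0(I-N)^{-1}$, so $Z$ has full column rank almost surely.

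Fix $j\geq1$, and condition on all the Gaussian matrices and on the other unitaries. The simulation is then a strategy against $U_j$ with $2q$ queries and $2r$ batches, and its history determines $N$ and $Y_j$. Let $S_j(\zeta)$ be its final density. Take the conditional expectation of $Y_j^*Y_j=\sum_{s,t}(N^s)^*G_j^*x_j(U_j)^{s+t}G_jN^t$, given this history. By (\ref{eq:density}),
\begin{equation}\label{eq:gram}
Y_j^*Y_j=\int_\T(I-x_j(\zeta)N)^{-*}\,G_j^*S_j(\zeta)G_j\,(I-x_j(\zeta)N)^{-1}\,d\zeta.
\end{equation}

\emph{Step 2: a good event.} Let $\hat G_j=G_j(G_j^*G_j)^{-1/2}$ and $H_j(\zeta)=\hat G_j^*S_j(\zeta)\hat G_j$. Define
\[
\mathcal E_1=\sum_j\lambda_j^{-1/2}\int\tr\chi(H_j)\,d\zeta,\qquad\mathcal E_2=\sum_j\lambda_j^{-1/2}\int\log^+\|H_j^{-1}\|\,d\zeta.
\]
Parts (iii) and (iv) of Theorem \ref{thm:core} give
\[
\E\mathcal E_1\leq\frac{Cq^2}n\sum_j\sqrt{\lambda_j}\,(L+1-j)^2\leq\frac{Cq^2\sqrt K}n\leq\frac{Cq}{\sqrt K},\qquad\E\mathcal E_2\leq CrL^2\sqrt{\frac qn}.
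\]
In case (b) the last quantity is at most $C/\sqrt\lambda$. Put $d_0=n$. By Markov's inequality, Lemma \ref{lem:gauss} and (\ref{eq:sizes}), the following hold together with probability $0.99$:
\[
\mathcal E_1\leq Cq/\sqrt K,\qquad\mathcal E_2\leq C/\sqrt\lambda\ \text{ in case (b)},\qquad\tfrac14d_jI\preceq G_j^*G_j\preceq4d_jI\ \text{ for all }j\geq0.
\]
The rest of the proof is deterministic.

\emph{Step 3: the $k$-th eigenvalue.} Let $1\geq\beta_1\geq\dots\geq\beta_q$ be the nonzero eigenvalues of $\mathcal O=Y_0(Z^*Z)^{-1}Y_0^*$. For $k\leq q$, choose $\Psi\in\mathbb{C}^{q\times k}$ with $\Psi^*Z^*Z\Psi=nI_k$ and $\Psi^*Y_0^*Y_0\Psi\succeq n\beta_kI_k$. For real $x$, set
\[
F(x)=(I-xN)^{-1}\Psi,\qquad f(x)=\det\big(F(x)^*F(x)\big).
\]
Then $f(1)\geq(\beta_k/4)^k$. Since $\det(I-xN)=1$, Jacobi's formula identifies each minor of $(I-xN)^{-1}$, up to sign, with a minor of $I-xN$. By Cauchy-Binet, $f$ is a polynomial with $\deg f\leq2q$, \emph{whatever the value of $k$}. If $k=1$, then also $\deg f\leq2r$, because $N^r=0$.

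Let $M_j(\zeta)=d_j^{-1}F(x_j(\zeta))^*G_j^*S_j(\zeta)G_jF(x_j(\zeta))$. We have $Z^*Z\succeq\sum_{j\geq1}\lambda_j^2Y_j^*Y_j$ and $\lambda_j^2d_j\geq n\lambda_j/j^2$. So (\ref{eq:gram}) gives $\sum_j\lambda_jj^{-2}\int\tr M_j\,d\zeta\leq k$. For the measure $\omega_l$ of Lemma \ref{lem:bw}, this implies
\[
\int\tr M_j\,d\omega_l\leq3k\sqrt{\lambda_l}\,\max_{j\geq l}j^2\lambda_j^{-3/2}\leq6kl^2/\lambda_l.
\]
By the AM-GM and Jensen inequalities, $\int\log\det M_j\,d\omega_l\leq k\log(6l^2/\lambda_l)$.

On the other hand, if $\sigma_1\leq\sigma_2\leq\cdots$ are the eigenvalues of $H_j(\zeta)$, then $\det M_j(\zeta)\geq4^{-k}\sigma_1\cdots\sigma_k\,f(x_j(\zeta))$. Lemma \ref{lem:bw} now yields
\begin{equation}\label{eq:beta}
\beta_k\leq\frac{96\,l^2}{\lambda_l}\exp\left(\frac{\mathcal I+3\sqrt{\lambda_l/K}\,\deg f}{k}\right),\qquad\mathcal I=\int\sum_{i\leq k}\log\frac1{\sigma_i}\,d\omega_l.
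\end{equation}

\emph{Step 4: summation.} The inequality $\log(1/x)\leq1+2\chi(x)$ gives $\mathcal I\leq k+6\sqrt{\lambda_l}\,\mathcal E_1$. For $k_l=\lceil q\sqrt{\lambda_l/K}\,\rceil$, the exponent in (\ref{eq:beta}) is thus bounded, and $\beta_{k_l}\leq Cl^2/\lambda_l$.

We also have $\beta_1\leq C/\lambda$. This is trivial in case (a). In case (b), take $k=l=1$ in (\ref{eq:beta}), and use $\mathcal I\leq3\sqrt\lambda\,\mathcal E_2\leq C$ and $\deg f\leq2r\leq2\sqrt{K/\lambda}$. Grouping the indices between consecutive values $k_l$, we obtain
\[
\tr\mathcal O\leq q\sqrt{\frac\lambda K}\cdot\frac C\lambda+\sum_{l=1}^Lq\sqrt{\frac{2\lambda_l}K}\cdot\frac{Cl^2}{\lambda_l}\leq\frac{Cq}{\sqrt{\lambda K}}.\qedhere
\]
\end{proof}

\subsection{Shortening one point}
\begin{lemma}\label{lem:test}
In the setting of Lemma \ref{lem:overlap}, suppose that $n/K\geq C_3(\epsilon^{-2}+\log n)$. Then every algorithm as in Theorem \ref{thm:lower} has $q\geq c\sqrt{\lambda K}/\epsilon^2$.
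\end{lemma}

\begin{proof}
Let $\gamma=40\epsilon\leq1/2$. Let $X_0$ consist of the first $n$ columns of $X$, and put $\xi_i=X_0^*e_i$. Write $\Prob_0$ for the law above, and $\Prob_i$ for the law under which $\xi_i$ has covariance $(1-\gamma)I$ instead. Given $\Sigma$, the mean of $A_{ii}$ is $\mu=\tr\Sigma/n$ under $\Prob_0$ and $\mu-\gamma$ under $\Prob_i$.

By Bernstein's inequality and (\ref{eq:sizes}), a diagonal entry deviates from its mean by $t\leq1$ with probability at most $2e^{-ct^2n/K}$. So under either law, with probability $0.99$, all diagonal entries lie in $[1/4,10]$ and $A_{ii}$ differs from its mean by less than $\gamma/4$. We run the algorithm on $A/10$. When it succeeds, it estimates $A_{ii}$ within $\gamma/4$.

Consider an observer who knows $\Sigma$ and the random seed, and who sees the columns of $X^*V$ and $XZ$ one at a time. Let $h_i=\|P_Ve_i\|^2$ and $\mathcal O$ refer to the products seen so far; both are nondecreasing. Put $b=C_2q/\sqrt{\lambda K}$ and $\eta=100q/n$. Stop just before a product that would make $\tr\mathcal O>b$ or $h_i>\eta$, and let $\mathcal G_i$ be the resulting information.

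Let $\mathcal A_i\in\mathcal G_i$ be the event that there is no stop and that the estimate of $A_{ii}$ exceeds $\mu-\gamma/2$. Since $\sum_ih_i\leq q$, the second stopping rule affects at most $n/100$ indices. With Lemma \ref{lem:overlap}, we get
\[
\frac1n\sum_i\Prob_0(\mathcal A_i)\geq\frac23-0.03,\qquad\Prob_i(\mathcal A_i)\leq\frac13+0.01.
\]
By Pinsker's inequality, the divergences $\mathrm{KL}_i=\mathrm{KL}(\Prob_0\|\Prob_i)$ on $\mathcal G_i$ have average at least $1/8$.

We now bound them from above, taking all expectations under $\Prob_0$. By Lemma \ref{lem:cond}(a), given $\mathcal G_i$, the vector $\xi_i$ is Gaussian with some mean $m$ and with covariance $(1-h_i)(I-\mathcal O)=:I-D$. Here $0\preceq D\preceq I$ and $D\preceq\eta I+\mathcal O$. The likelihood ratio on $\mathcal G_i$ is
\[
\E\Big[(1-\gamma)^{-n}e^{-\gamma\|\xi_i\|^2/(1-\gamma)}\ \Big|\ \mathcal G_i\Big]=\frac{\exp(-\gamma\,m^*(I-\gamma D)^{-1}m)}{\det(I-\gamma D)}.
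\]
Its negative logarithm is at most $\gamma(\|m\|^2-\tr D)+2\gamma^2m^*Dm$. The identity $\E\|\xi_i\|^2=n$ gives $\E\|m\|^2=\E\tr D\leq n\eta+b$. Therefore
\[
\mathrm{KL}_i\leq2\gamma^2\big(\eta(n\eta+b)+\E\,m^*\mathcal Om\big).
\]
Let $\bar{\mathcal O}\succeq\mathcal O$ be the final matrix when only the first stopping rule is applied. It does not depend on $i$, and $\tr\bar{\mathcal O}\leq b$. By Jensen's inequality,
\[
\sum_i\E\,m^*\mathcal Om\leq\sum_i\E\,\xi_i^*\bar{\mathcal O}\xi_i\leq b\,\E\|X_0\|^2\leq Cnb.
\]
Finally, $q^2/n\leq q/K\leq q/\sqrt{\lambda K}$. Hence $1/8\leq C\gamma^2q/\sqrt{\lambda K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $n\epsilon^2$ is at least a large constant $C_4$. Otherwise, increase $\epsilon$ to $\sqrt{C_4/n}$, for which the claimed bound is already $\Omega(n)$.

Replace $q$ by $\max\{q,q_0\}$, where $q_0=\lceil C_3(\epsilon^{-2}+\log n)\rceil$. The hypothesis of Lemma \ref{lem:test} then follows from $qK\leq c_0n$. If $q\leq c_0n/4$, take $\lambda=2$ and let $K$ be the largest power of two not exceeding $c_0n/q$. Lemma \ref{lem:test} gives $q\geq c\sqrt{n/q}/\epsilon^2$, that is,
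\begin{equation}\label{eq:first}
q^3\geq cn\epsilon^{-4}.
\end{equation}
This also holds if $q>c_0n/4$. For large $C_4$ and $n$ it implies $q>q_0$, so $q$ was not changed.

Now take $L=\lceil2\log_2(2r)\rceil$, $K=c_0n/(qL^4)$ and $\lambda=2^{-L}K$. If $\lambda\geq2$, then case (b) applies, and Lemma \ref{lem:test} gives $q\geq cK/(r\epsilon^2)$. Equivalently, $q^2\geq cn/(r\epsilon^2L^4)$. If $\lambda<2$, then $q\geq cn/(r^2L^4)$, and multiplying by (\ref{eq:first}) gives $q^2\geq cn/(r\epsilon^2L^2)$. In both cases $q\geq c\sqrt{n/r}/(\epsilon L^2)$.
\end{proof}

\section{Low-rank approximation}\label{sec:lra}
For the upper bound we use two known results.
\begin{enumerate}[(A)]
\item For a Gaussian $\Omega$ with $O(k/\epsilon)$ columns, the row space of $\Omega^\top A$ contains a solution of the low-rank problem with probability $0.9$ \cite[Lemma 4.2]{Woodruff}. A second round finds it.
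\item Block Krylov iteration with block size $b$ uses $O(t)$ rounds and $O(bt)$ queries. With probability $0.99$ it returns $Q$ with $\|AQ\|_F^2\geq\|A_k\|_F^2-k\eta\,\sigma_{k+1}^2(A)$ in each of two cases: if $b=k$ and $t=C\eta^{-1/2}\log n$; and if $b\geq k$, $\sigma_k(A)\geq2\sigma_{b+1}(A)$ and $t=C\log(n/\eta)$ \cite[Theorems 1 and 13]{MM}.
\end{enumerate}

\begin{theorem}\label{thm:lra}
Let $\epsilon$ and $k/n$ be at most a small absolute constant, and let $\ell=\log(n/\epsilon)$. Every $(r,q)$-algorithm for the low-rank problem has
\[
q=\Omega\left(\frac1{\log^2n}\min\Big\{n,\frac k{\epsilon r^2}\Big\}+\min\Big\{n,\frac k{\epsilon^{1/3}}\Big\}\right).
\]
For every $r\geq2$, it suffices to take $q=O(\min\{n,\ k\ell^3/(\epsilon r^2)+k\ell\epsilon^{-1/3}\})$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Replace $q$ by $\max\{q,k\}$. For a large constant $C_5$, consider the two choices
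\[
\text{(1)}\quad d=\lceil C_5q\rceil,\ \ \rho=q/k;\qquad\qquad\text{(2)}\quad d=\lceil C_5q\log^2n\rceil,\ \ \rho=\min\{r,q/k\}.
\]
We show that for either choice,
\begin{equation}\label{eq:claim}
2d>n\qquad\text{or}\qquad\epsilon\geq ck/(d\rho^2).
\end{equation}
Choice (1) then gives $q\geq c\min\{n,k\epsilon^{-1/3}\}>k$, so $q$ was not changed. Choice (2) gives the other term.

Suppose that $2d\leq n$. Let $A$ be the real form of $I+U$, padded with zeros, where $U$ is Haar of order $d$. Fix a seed for which the algorithm succeeds with probability $2/3$ over $U$. It is then a strategy with $q$ queries and $2r$ batches.

Restrict the columns of its output $Q$ to the first $2d$ coordinates, and view them as vectors $v_1,\dots,v_k\in\mathbb{C}^d$. Then $\|v_i\|\leq1$. Also $\sum_iv_iv_i^*\preceq2I$, by Bessel's inequality applied to a vector and to its multiple by the imaginary unit. Let $\nu$ be the average of the spectral measures of $U$ at the $v_i$. It has mass at most $1$, and
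\[
\|AQ\|_F^2=k\int|1+\zeta|^2\,d\nu(\zeta).
\]
By (\ref{eq:density}) and parts (i) and (ii) of Theorem \ref{thm:core}, the measure $\E\nu$ has density
\[
\E\,\frac1k\sum_iv_i^*S(\zeta)v_i\leq\min\Big\{\E\|S\|,\ 1+\frac2k\,\E\tr(S-I)_+\Big\}\leq C\rho.
\]
Let $\delta=c/\rho$ with $c$ small. By Markov's inequality, with probability $0.9$ the arc $|\arg\zeta|\leq\delta$ has $\nu$-mass at most $1/2$. Outside this arc, $|1+\zeta|^2\leq4-4\delta^2/\pi^2$. On this event, therefore, $\|AQ\|_F^2\leq k(4-\delta^2/5)$.

The number of eigenvalues of $U$ in an arc is a sum of independent Bernoulli variables \cite{Meckes}, so its variance is at most its mean. For the arc $|\arg\zeta|\leq\theta_0:=20\pi k/d$, the mean is $20k$. By Chebyshev's inequality, this arc contains at least $k$ eigenvalues with probability $0.9$. In that case $\|A_k\|_F^2\geq k(4-\theta_0^2)$. Since $d\geq C_5k\rho$, we have $\theta_0^2\leq\delta^2/10$.

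With positive probability, both events occur and the algorithm succeeds. Then
\[
k\delta^2/10\leq\|A_k\|_F^2-\|AQ\|_F^2\leq\epsilon\|A-A_k\|_F^2\leq8d\epsilon,
\]
which proves (\ref{eq:claim}).

\emph{Upper bound.} This is the method of \cite{BCW} with different parameters. If $r\leq C\ell$, use (A). Otherwise we may assume $r=O(\ell\epsilon^{-1/3})$, by leaving rounds unused. Let $\eta=C\ell^2/r^2\leq1$ and $b=k+\lceil4k\eta/\epsilon\rceil$. Run (B) twice in parallel: with block size $k$ and accuracy $\eta$, and with block size $b$, accuracy $\epsilon/k$ and $t=O(\ell)$. Return the output with the larger $\|AQ\|_F$.

If $\sigma_k(A)\geq2\sigma_{b+1}(A)$, the second run succeeds. If not, then $\|A-A_k\|_F^2\geq(b-k)\sigma_{k+1}^2(A)/4\geq k\eta\,\sigma_{k+1}^2(A)/\epsilon$, and the first run succeeds. The cost is $O(kr+b\ell)$ queries. If this exceeds $n$, read the whole matrix instead.
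\end{proof}

\section{Conclusion}\label{sec:conclusion}
Up to logarithms, $r$ passes reduce the number of products by a factor $\sqrt r$ for lengths and distances from a Gram matrix, and by a factor $r^2$ for low-rank approximation, until the fully adaptive complexity is reached. The first result also confirms the suggestion of \cite{SL} that access to $XX^\top$ is weaker than access to $X$. At constant accuracy, one round of $O(\log n)$ products with $X$ suffices, whereas $r$ rounds with $XX^\top$ need about $\sqrt{n/r}+n^{1/3}$ products.

Some questions remain open. The logarithmic gaps are not closed, and we do not know whether Theorem \ref{thm:core}(ii) holds for $d=O(q)$. For the low-rank problem with a single round we prove only a lower bound. All our bounds are worst-case and assume exact arithmetic. It would be interesting to find the corresponding trade-offs for a prescribed spectral decay.

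\end{document}
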